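# Uniform Iteration Bounds for a Trust Region Newton Method Based on the D-Gap Function of a Strongly Monotone Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Fukushima and Qi proved that a trust region method built on a generalized Hessian of the D-gap function converges superlinearly. They assumed, among other things, the constant rank constraint qualification and that the trust region bound eventually becomes inactive. We show by an example that the last hypothesis cannot be dropped. We then change only the radius rule and prove global iteration bounds that do not deteriorate near degenerate data. The mapping is assumed strongly monotone and Lipschitz continuous with Lipschitz Jacobian, and the two D-gap parameters must satisfy an explicit inequality. Under the constant rank condition with locally Lipschitz constraint Hessians, relative accuracy $\varepsilon$ is reached in $C+\log_2\log(1/\varepsilon)$ iterations, with one constant $C$ for all constant terms and starting points in given bounded sets. For semialgebraic sets, a uniform bound of order $\log\log(1/\varepsilon)$ holds without a constraint qualification. For an affine mapping with condition number $\kappa$ and suitable parameters, a box constrained problem is solved exactly in $O(n\kappa^2\log 2\kappa)$ iterations, and the order $n$ is sharp for this method. An explicit bound is also given for the positive semidefinite cone.

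**Key Words.** Variational inequality problems, D-gap function, generalized Hessian, trust region algorithm, superlinear convergence, iteration complexity.

## 1. Introduction

Consider a nonempty closed convex set $S\subseteq\Re^n$ and a continuously differentiable mapping $F:\Re^n\to\Re^n$ with transposed Jacobian $\nabla F$. The variational inequality problem (VIP) asks for $x\in S$ with $\langle F(x),y-x\rangle\ge0$ for every $y\in S$. For fixed $0<\alpha<\beta$, its D-gap function is
$$g=f_\alpha-f_\beta,\qquad f_\gamma(x)=\max_{y\in S}\Big\{\langle F(x),x-y\rangle-\frac\gamma2\|x-y\|^2\Big\}.\tag{1.1}$$
This function is nonnegative and continuously differentiable, and it vanishes exactly at the solutions [15, 20]. Let $\Pi$ be the projection onto $S$, and put
$$z_\gamma(x)=x-\gamma^{-1}F(x),\qquad y_\gamma(x)=\Pi(z_\gamma(x)),\qquad B_\gamma(x)=\gamma I-\nabla F(x).$$
The gradient of $g$ is
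$$G(x)=(\beta-\alpha)x+B_\alpha(x)y_\alpha(x)-B_\beta(x)y_\beta(x).\tag{1.2}$$

In place of the Hessian of $g$, which need not exist, Sun, Fukushima and Qi [17] use
$$V=(\beta-\alpha)I+\alpha^{-1}B_\alpha(x)P_\alpha B_\alpha(x)^T-\beta^{-1}B_\beta(x)P_\beta B_\beta(x)^T,\tag{1.3}$$
where $P_\gamma$ is a computable generalized Jacobian of $\Pi$ at $z_\gamma(x)$. They treat sets
$$S=\{y\mid h_i(y)\le0,\ i=1,\dots,m\}\tag{1.4}$$
with convex $C^2$ functions $h_i$. Suppose that the constant rank constraint qualification (CRCQ) holds at a solution $x^*$ and that the matrices (1.3) at $x^*$ are positive definite. Their Theorem 4.1 then gives local superlinear convergence of the steps $-V^{-1}G(x)$, and quadratic convergence when $\nabla F$ and the $\nabla^2h_i$ are Lipschitz. Their Theorem 7.1 transfers these rates to a trust region algorithm. Two questions remain.

i) Theorem 7.1 of [17] assumes that the trust region bound is eventually inactive. The authors were unable to remove this hypothesis; see [17, Remark 7.1].

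ii) The rates hold in an unspecified neighborhood of $x^*$, and the estimate behind them is not uniform in the data. For example, let $S=\Re_+$ and $s>0$. The linearization of $\Pi$ at $-s$ misses $\Pi(s)$ by half the distance between the two points, however small $s$ is. Thus the theorems give no bound on the length of the slow phase for nearly degenerate problems.

We answer both questions. Theorem 5.1 shows that the algorithm of [17] can converge only linearly, even when $g$ is strongly convex and piecewise quadratic. We therefore restart the radius at each new iterate and keep the model and the acceptance test. Our global results use the following assumption. Its last inequality is the condition of [17, Theorem 3.1], imposed uniformly.

**Assumption 1.1.** There are $\mu,L>0$ and $H\ge0$ such that, for all $x,x',d$,
$$\langle\nabla F(x)d,d\rangle\ge\mu\|d\|^2,\qquad\|\nabla F(x)\|\le L,\qquad\|\nabla F(x)-\nabla F(x')\|\le H\|x-x'\|,$$
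and $\nu:=2\mu-\alpha-L^2/\beta>0$.

Let $k(\varepsilon)$ be the first $k$ with $g(x^k)\le\varepsilon^2g(x^0)$, where $0<\varepsilon\le1/3$. Under Assumption 1.1, our main result, Theorem 7.1, has the following consequences.

(a) Suppose that the CRCQ holds on $S$ and the $\nabla^2h_i$ are locally Lipschitz. Then $k(\varepsilon)\le C+\log_2\log(1/\varepsilon)$, with one $C$ for all mappings $F+q$ and starting points $x^0$ with $q$ and $x^0$ in given bounded sets.

(b) If $S$ is semialgebraic, then $k(\varepsilon)\le C(1+\log\log(1/\varepsilon))$ with the same uniformity and no constraint qualification.

(c) Let $F$ be affine, $\kappa=L/\mu$, $\alpha=\mu/2$ and $\beta=2L^2/\mu$. On a box, the exact solution is found in $O(n\kappa^2\log2\kappa)$ iterations. On the cone of positive semidefinite matrices of order $p$, we have $k(\varepsilon)=O(p\kappa^2\log(2p\kappa)+p\log\log(1/\varepsilon))$. Neither bound depends on the constant term of $F$ or on $x^0$.

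Corollary 7.2 is a local form of (a) that needs no monotonicity.

The proofs rest on one property of the projection. Around a given point, its linearization is inaccurate only near a bounded number of length scales. The positions of these scales depend on the point, but the bound on their number does not. The algorithm passes each such scale in a bounded number of iterations and takes fast Newton steps between them.

The plan of the paper is as follows. Section 2 establishes this property for four classes of sets. Sections 3 and 4 study the matrices (1.3) and the Newton step. Section 5 contains the counterexample and the algorithm, and Sections 6 and 7 prove the iteration bounds.

Several earlier works are close to ours. Resetting the radius is a known way to obtain fast local convergence [10]. Pointwise semismoothness is known for semialgebraic Lipschitz maps [3] and for the semidefinite projection [18], and finite termination is known for Newton methods on linear complementarity problems [8]. The global rates of the recent semismooth Newton methods [1, 2] are sublinear or linear, and their superlinear rates are asymptotic. The $\log\log(1/\varepsilon)$ bound of Charisopoulos and Davis [4] contains the radius and the constant of a semismoothness estimate at the solution set, and these are the quantities that degenerate in ii). The methods of [11, 16] require an exact or approximate solution of a linearized VIP at each iteration.

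Our counting argument is related to the strongly polynomial bounds for policy iteration with a fixed discount factor [9, 21], and to the way Vavasis and Ye [19] cross gaps between scales. We know of no earlier uniform bounds of the form (a)–(c) for a semismooth Newton method on these classes of VIPs.

## 2. A multiscale estimate for generalized Jacobians of the projection operator

Let $\mathcal P$ be the set of symmetric matrices $P$ with $0\preceq P\preceq I$. We write $\partial_B\Pi$ for the B-differential and $\partial\Pi=\operatorname{conv}\partial_B\Pi$ for the Clarke Jacobian. Since $\Pi$ is a nonexpansive gradient of a convex function, $\partial\Pi(z)\subseteq\mathcal P$. By a *generalized Jacobian* we mean any multifunction $\mathcal J$ with $\partial_B\Pi(z)\subseteq\mathcal J(z)\subseteq\mathcal P$ for all $z$.

We recall the construction of [17] for the set (1.4). Let $y=\Pi(z)$. Let $J$ be a set of indices active at $y$ such that $D=\nabla h_J(y)$ has independent columns and $z-y=D\lambda$ for some $\lambda\ge0$. The set $\partial_C\Pi(z)$ consists of the matrices
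$$P=C^{-1}-C^{-1}D(D^TC^{-1}D)^{-1}D^TC^{-1},\qquad C=I+\sum_{i\in J}\lambda_i\nabla^2h_i(y),\tag{2.1}$$
obtained from all such $J$. They lie in $\mathcal P$.

If the CRCQ holds at $\Pi(\bar z)$, then $\partial_B\Pi\subseteq\partial_C\Pi$ near $\bar z$. Moreover, there are at most $2^m$ maps $y_J$, defined near $\bar z$ by the implicit function theorem and of class $C^1$, with $\nabla y_J(\bar z)\in\partial_C\Pi(\bar z)$ and the following property. For $z$ near $\bar z$ and $P\in\partial_C\Pi(z)$,
$$\Pi(z)=y_J(z)\quad\text{and}\quad P=\nabla y_J(z)\quad\text{for some }J.\tag{2.2}$$
These facts are in [17, Section 2], which builds on [13].

Write
$$E(z,z^*,P)=\Pi(z)-\Pi(z^*)-P(z-z^*).$$
For finite sets $\Sigma'\subseteq\Sigma\subset(0,\infty)$, define the *gauge*
$$\omega(t)=\max\big(\{s/t\mid s\in\Sigma,\ s\le t\}\cup\{t/s\mid s\in\Sigma',\ s\ge t\}\cup\{0\}\big),\qquad t>0.$$

**Definition 2.1.** Let $0\le N'\le N$, $0<\theta\le1$, $K\ge1$ and $K_0\ge0$. A generalized Jacobian $\mathcal J$ is of *type* $(N,N',\theta,K,K_0)$ on a set $Z$ if every $z^*\in Z$ has a gauge with $|\Sigma|\le N$ and $|\Sigma'|\le N'$ such that
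$$\|E(z,z^*,P)\|\le Kt\,\omega(t)^\theta+K_0t^2,\qquad t=\|z-z^*\|,\tag{2.3}$$
for all $z\ne z^*$ and $P\in\mathcal J(z)$.

By convexity, (2.3) then also holds for $P\in\partial\Pi(z)$.

**Lemma 2.1** *(i) $\|E(z,z^*,P)\|\le\|z-z^*\|$ for all $z,z^*$ and $P\in\mathcal P$. (ii) Every gauge satisfies $\omega\le1$, and $t\,\omega(t)^\theta$ is nondecreasing in $t$.*

**Proof.** Clarke's mean value theorem [5, Proposition 2.6.5] gives $\Pi(z)-\Pi(z^*)=\bar P(z-z^*)$ with $\bar P\in\mathcal P$. Since $\|\bar P-P\|\le1$, (i) follows.

For (ii), $t\,\omega(t)$ is the maximum of $0$, of the functions $\min\{s,t^2/s\}$ with $s\in\Sigma'$, and of the step functions $s\mathbf 1_{\{t\ge s\}}$ with $s\in\Sigma$. All of these are nondecreasing and at most $t$. Finally, $t\omega^\theta=t^{1-\theta}(t\omega)^\theta$. □

**Proposition 2.1** *Let $S$ be given by (1.4), with locally Lipschitz Hessians $\nabla^2h_i$, and let the CRCQ hold at every point of $S$. For every compact $Z$ there is $K_0$ such that $\partial_C\Pi$ is of type $(2^m,0,1,3,K_0)$ on $Z$.*

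**Proof.** The maps $y_J$ in (2.2) now have locally Lipschitz derivatives. Cover $Z$ by finitely many open balls on which (2.2) holds, $\|\nabla y_J\|\le2$, and $\nabla y_J$ is Lipschitz with a common constant $C_0$. There is $r>0$ such that, for each $z^*\in Z$, the closed ball of radius $r$ about $z^*$ lies in one of them. Using the maps of that ball, put $s_J=\|y_J(z^*)-\Pi(z^*)\|$, and let $\Sigma$ consist of the positive numbers $s_J/3$.

Let $t=\|z-z^*\|\le r$ and take $J$ from (2.2). Then
$$s_J\le\|y_J(z^*)-y_J(z)\|+\|\Pi(z)-\Pi(z^*)\|\le3t,$$
so $s_J\le3t\omega(t)$. Taylor's theorem gives $\|E\|\le s_J+C_0t^2$. For $t>r$, Lemma 2.1 gives $\|E\|\le t^2/r$. □

**Proposition 2.2** *Let $S=\{y\mid Ay\le b\}$, where $A$ has $m$ rows $a_i^T$ of unit length.*

*(i) $\partial_C\Pi$ is of type $(2^m,0,1,1,0)$ on $\Re^n$.*

*(ii) Suppose that, for some $\sigma\in(0,1]$, we have $\|A_J^Tw\|\ge\sigma\|w\|$ for all $w$ whenever $J$ is the active set of a point of $S$. Then $\partial_C\Pi$ is of type $(m,0,1,2/\sigma,0)$ on $\Re^n$.*

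**Proof.** Here $y_J$ is the projection onto $\{y\mid A_Jy=b_J\}$. Its linear part is $P_J=I-A_J^\dagger A_J$, where $\dagger$ denotes the pseudoinverse. If $J$ defines an element of $\partial_C\Pi(z)$, then
$$E(z,z^*,P_J)=y_J(z^*)-\Pi(z^*).$$
The right-hand side depends only on $J$ and $z^*$, and its norm is at most $t$ by Lemma 2.1. Taking the positive values of these norms as $\Sigma$ proves (i).

In case (ii), the multiplier $\lambda(z)\in\Re^m$ is unique and continuous in $z$. It is a selection of finitely many affine maps with Lipschitz constant $1/\sigma$, so it has that Lipschitz constant. Put $\lambda^*=\lambda(z^*)$ and $r=b-A\Pi(z^*)$. Since $z^*-\Pi(z^*)=A^T\lambda^*$,
$$E=A_J^\dagger r_J+P_J\sum_{i\notin J}\lambda_i^*a_i.$$
For $i\in J$ we have $r_i=\langle a_i,\Pi(z)-\Pi(z^*)\rangle\le t$. For $i\notin J$ we have $\lambda_i(z)=0$, and hence $\sigma\lambda_i^*\le t$. Let $\tau_i=r_i+\sigma\lambda^*_i$, where at least one of the two terms is zero. It follows that
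$$\|E\|\le\sigma^{-1}T,\qquad T=\sum_{\tau_i\le t}\tau_i.$$

Arrange the positive $\tau_i$ in increasing order, and let $\Sigma$ consist of the halves of their partial sums. If $T\le2t$, then $T\le2t\omega(t)$. If $T>2t$, some partial sum lies in $(t,2t]$, because the terms of $T$ are at most $t$. Then $\omega(t)>1/2$ and $\|E\|\le t\le2t\omega(t)$. □

A box with nonempty interior satisfies (ii) with $m\le2n$ and $\sigma=1$.

**Proposition 2.3** *Let $S$ be the positive semidefinite cone in the space of symmetric matrices of order $p$, with the Frobenius norm. Then $\partial\Pi$ is of type $(p,p,1,16+\sqrt p,0)$ on the whole space.*

**Proof.** Suppose that the nonzero eigenvalues of a symmetric matrix $Z^\circ$ have modulus at least $\varrho$. We first prove a quantitative form of the strong semismoothness result of [18]:
$$\|E(Z,Z^\circ,P)\|\le4\|Z-Z^\circ\|^2/\varrho\qquad\text{for }P\in\partial\Pi(Z).\tag{2.4}$$

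Let $f(\lambda)=\max\{\lambda,0\}$. The projection is differentiable exactly at nonsingular $Z$. If $(\lambda_i,u_i)$ are orthonormal eigenpairs of such a $Z$, the derivative multiplies the $(i,k)$ entry in this basis by the divided difference $f[\lambda_i,\lambda_k]\in[0,1]$; see [14, 18]. By limits and convex combinations, it suffices to prove (2.4) for nonsingular $Z$.

Let $(\zeta_j,v_j)$ be orthonormal eigenpairs of $Z^\circ$, and put
$$c_{ij}=\langle u_i,v_j\rangle,\qquad w_{ij}=(\lambda_i-\zeta_j)c_{ij}=u_i^T(Z-Z^\circ)v_j.$$
Using $PZ=\Pi(Z)$ and $\sum_jc_{ij}c_{kj}=\delta_{ik}$, we obtain two expressions for the entries of $E$:
$$E_{ik}=\sum_j\big(f[\lambda_i,\lambda_k]\zeta_j-f(\zeta_j)\big)c_{ij}c_{kj}=-\sum_jf[\lambda_i,\lambda_k,\zeta_j]\,w_{ij}w_{kj}.$$

If $|\lambda_i|,|\lambda_k|\le\varrho/2$, use the first expression. The terms with $\zeta_j=0$ vanish. In the others, the coefficient has modulus at most $|\zeta_j|$, and $|c_{ij}c_{kj}|\le4|w_{ij}w_{kj}|/\zeta_j^2$.

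Otherwise, use the second expression. A second divided difference of $f$ vanishes unless its nodes take both signs. If they do, it is at most the reciprocal of their range, hence at most $2/\varrho$.

In both cases $|E_{ik}|\le(4/\varrho)\sum_j|w_{ij}w_{kj}|$. The Cauchy–Schwarz inequality now gives (2.4).

Given $Z^*$, let $\Sigma=\Sigma'$ consist of the moduli of its nonzero eigenvalues. Put $t=\|Z-Z^*\|$ and $\omega=\omega(t)$. If $\sqrt p\,\omega\ge1$, Lemma 2.1 suffices. Otherwise, form $Z^\circ$ by setting to zero the eigenvalues of $Z^*$ of modulus at most $t$. Then $\|Z^*-Z^\circ\|\le\sqrt p\,\omega t\le t$, and (2.4) applies with $1/\varrho\le\omega/t$. Therefore
$$\|E(Z,Z^*,P)\|\le\|E(Z,Z^\circ,P)\|+\|E(Z^\circ,Z^*,P)\|\le16\,\omega t+\sqrt p\,\omega t.\qquad\square$$

The next proof is a uniform version of the curve argument of Bolte, Daniilidis and Lewis [3]. We use the following standard facts about semialgebraic sets and functions [7]:

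- Semialgebraic selections exist.
- In a semialgebraic family of functions of one variable, the number of intervals needed to make each member $C^1$ and monotone is uniformly bounded.
- A semialgebraic function of one variable grows at most polynomially.

We also use [6, Theorem 5.8], applied to each component. It states that, for a locally Lipschitz semialgebraic map $\Phi$ and an absolutely continuous curve $z(t)$, we have $(\Phi\circ z)'(t)=Pz'(t)$ for almost every $t$ and every $P\in\partial\Phi(z(t))$.

**Proposition 2.4** *Let $\{S_a\}$ be a semialgebraic family of nonempty closed convex subsets of $\Re^n$, and let $\mathcal J=\partial\Pi$. There are $N,\theta,K$, independent of $a$, such that $\mathcal J$ is of type $(N,N,\theta,K,0)$ on $\Re^n$. For the family of all nonempty sets (1.4) defined by $m$ convex polynomials of degree at most $d$, the same holds with $\mathcal J=\partial\Pi\cup\partial_C\Pi$.*

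**Proof.** In both cases $\mathcal J$ is semialgebraic in $(a,z)$. We first note that, for fixed $a$ and every semialgebraic curve $(z(t),P(t))$ with $P(t)\in\mathcal J(z(t))$,
$$\frac{d}{dt}\Pi(z(t))=P(t)z'(t)\quad\text{for almost every }t.\tag{2.5}$$
For $\partial\Pi$ this is the chain rule just quoted. For $\partial_C\Pi$, split the domain into finitely many points and intervals such that, on each interval, $J$ is constant and $z$, $y=\Pi(z)$ and $\lambda$ are $C^1$. Differentiating $z-y=\nabla h_J(y)\lambda$ and $h_J(y)=0$ gives $Cy'+D\lambda'=z'$ and $D^Ty'=0$. By (2.1), $y'=Pz'$.

Write $\pi=(a,z^*)$ and
$$\varphi(\pi,t)=\sup\{\|E(z,z^*,P)\|/t\mid\|z-z^*\|=t,\ P\in\mathcal J(z)\}\in[0,1].$$
Choose $z$ and $P$ semialgebraically in $(\pi,t)$ so that they attain at least half of this supremum. Put
$$u=(z-z^*)/t,\qquad v=(\Pi(z)-\Pi(z^*))/t.$$
The coordinates of $u$ and $v$ lie in $[-1,1]$. There is $N$, independent of $\pi$, with the following property. Some set $\Sigma$ of at most $N$ points divides $(0,\infty)$ into open intervals on which $\varphi$ and all these coordinates are $C^1$ and monotone in $t$.

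By (2.5), $v+tv'=P(u+tu')$ almost everywhere. Hence $\varphi/2\le\|v-Pu\|\le t(\|u'\|+\|v'\|)$, and
$$\int_0^\infty\varphi(\pi,t)\,\frac{dt}t\le C_1:=8n(N+1).\tag{2.6}$$

For $0<\delta\le1$, let $\Theta(\delta)$ be the supremum of $t_2/t_1$ over all $\pi$ and all $0<t_1\le t_2$ such that $\varphi(\pi,\cdot)\ge\delta$ on $(t_1,t_2)$. By (2.6), $\Theta(\delta)\le e^{C_1/\delta}$. Thus $\Theta$ is finite, nonincreasing and semialgebraic. Consequently $\Theta(\delta)\le C_2\delta^{-r}$ for some $C_2,r\ge1$.

Take $\Sigma'=\Sigma$, and suppose that $\delta=\varphi(\pi,t)>0$. If $t\in\Sigma$, then $\omega(t)=1$. Otherwise, by monotonicity, $\varphi\ge\delta$ between $t$ and one endpoint $s$ of the interval containing $t$. By (2.6), $s$ is neither $0$ nor $\infty$, so $s\in\Sigma$. Then $\max\{t/s,s/t\}\le C_2\delta^{-r}$. In both cases $\delta\le(C_2\omega(t))^{1/r}$, which is (2.3) with $\theta=1/r$. □

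Under Slater's condition, $\partial_C\Pi(z)$ is nonempty for every $z$. For polynomial constraints, formula (2.1) can then be used even where the CRCQ fails.

## 3. The generalized Hessian of the D-gap function

From now on Assumption 1.1 holds unless stated otherwise, and $x^*$ is the unique solution. Put
$$\ell=1+L/\alpha,\qquad\Lambda_0=\beta+2L+L^2/\alpha,\qquad\chi_0=\Lambda_0/\nu.$$
For $\gamma\in\{\alpha,\beta\}$ we have $y_\gamma(x^*)=x^*$ and $\|B_\gamma\|\le\Lambda_0$, and the maps $z_\gamma$ and $y_\gamma$ are $\ell$-Lipschitz. In particular,
$$\|y_\beta(x)-y_\alpha(x)\|\le2\ell\|x-x^*\|.\tag{3.1}$$

**Lemma 3.1** *(i) Every matrix (1.3) with $P_\alpha,P_\beta\in\mathcal P$ satisfies $\nu I\preceq V\preceq\Lambda_0I$.*

*(ii) Let $x_s=x+sd$. For almost every $s$,*
$$\frac d{ds}G(x_s)=V_sd+r_s,\qquad\|r_s\|\le H\|d\|\,\|y_\beta(x_s)-y_\alpha(x_s)\|,$$
*where $V_s$ has the form (1.3) at $x_s$ with $P_\gamma\in\partial\Pi(z_\gamma(x_s))$.*

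**Proof.** As in [17, Theorem 3.1],
$$V\succeq(\beta-\alpha)I-\beta^{-1}B_\beta B_\beta^T=\nabla F+\nabla F^T-\alpha I-\beta^{-1}\nabla F\nabla F^T\succeq\nu I.$$
Also $V\preceq(\beta-\alpha+(\alpha+L)^2/\alpha)I=\Lambda_0I$.

The functions $\nabla F(x_s)$ and $y_\gamma(x_s)$ are Lipschitz in $s$. By Clarke's chain rule [5, Section 2.6], the derivative of $y_\gamma(x_s)$, where it exists, is $\gamma^{-1}P_\gamma B_\gamma^Td$ with $P_\gamma\in\partial\Pi(z_\gamma(x_s))$. Differentiating (1.2) gives (ii), with $r_s=\big(\frac d{ds}\nabla F(x_s)\big)(y_\beta(x_s)-y_\alpha(x_s))$. □

**Lemma 3.2** *For every $x$, with $e=x-x^*$,*
$$\nu\|e\|^2\le2g(x)\le\Lambda_0\|e\|^2,\qquad\|G(x)\|\le2\Lambda_0\|e\|,\qquad2\nu g(x)\le\|G(x)\|^2.$$

**Proof.** Put $w=F(x)-F(x^*)$. For $y\in S$ we have $\langle F(x^*),x-y\rangle\le\langle F(x^*),e\rangle$. This gives the upper bound below, and the choice $y=x^*$ in (1.1) gives the lower bound:
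$$\langle w,e\rangle-\frac\gamma2\|e\|^2\le f_\gamma(x)-\langle F(x^*),e\rangle\le\frac{\|w\|^2}{2\gamma}.$$
Subtracting these estimates for $\gamma=\alpha$ and $\gamma=\beta$ proves the bounds on $g$.

Next, (1.2) can be written as
$$G(x)=(\beta-\alpha)e+B_\alpha(y_\alpha-x^*)-B_\beta(y_\beta-x^*).\tag{3.2}$$
Since $\|B_\gamma(y_\gamma-x^*)\|\le\gamma^{-1}(\gamma+L)^2\|e\|$, we get $\|G(x)\|\le2\Lambda_0\|e\|$.

Finally, let $\hat g$ be the D-gap function of the linearization of $F$ at $x$. This affine mapping satisfies Assumption 1.1 with $H=0$. By Lemma 3.1, $\hat g$ is strongly convex with modulus $\nu$. Its minimum is zero, so $2\nu\hat g(x)\le\|\nabla\hat g(x)\|^2$. At $x$, the functions $g$ and $\hat g$ have the same value and the same gradient. □

## 4. Accuracy of the generalized Newton step

Suppose that $\mathcal J$ is of type $(N,N',\theta,K,K_0)$ on $\{z_\alpha(x^*),z_\beta(x^*)\}$, with gauges $\omega_\alpha$ and $\omega_\beta$ at the two points. Define
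$$\omega(t)=\max\{\omega_\alpha(\ell t),\omega_\beta(\ell t)\},\qquad\delta(t)=2K\ell\,\omega(t)^\theta+(2K_0\ell^2+H/\alpha)\,t.\tag{4.1}$$
Then $\omega$ is a gauge with $|\Sigma|\le2N$ and $|\Sigma'|\le2N'$. The next lemma plays the role of Lemmas 4.1 and 7.1 of [17], but it holds at every distance from $x^*$.

**Lemma 4.1** *Let $e=x-x^*$, $t>0$ and $\|e\|\le t$. Let $V$ be given by (1.3) with $P_\gamma\in\operatorname{conv}\mathcal J(z_\gamma(x))$. Then*
$$\|G(x)-Ve\|\le\Lambda_0t\,\delta(t),\qquad|2g(x)-\langle G(x),e\rangle|\le3\Lambda_0t^2\delta(t).$$

**Proof.** By (3.2), $G(x)-Ve=B_\alpha T_\alpha-B_\beta T_\beta$, where
$$T_\gamma=E(z_\gamma(x),z_\gamma(x^*),P_\gamma)-\gamma^{-1}P_\gamma\big(F(x)-F(x^*)-\nabla F(x)^Te\big).$$
We have $\|z_\gamma(x)-z_\gamma(x^*)\|\le\ell t$. Hence (2.3) and Lemma 2.1(ii) give
$$\|T_\gamma\|\le K\ell t\,\omega(t)^\theta+K_0\ell^2t^2+\frac{Ht^2}{2\alpha}=\frac{t\,\delta(t)}2.$$
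This proves the first estimate.

Let $x_s=x^*+se$ and $\psi(s)=g(x_s)$. The function $\psi'$ is Lipschitz on $[0,1]$, and Lemma 3.1 yields
$$2\psi(1)-\psi'(1)=\int_0^1(\psi'-s\psi'')\,ds=\int_0^1\langle G(x_s)-V_s(se)-sr_s,\,e\rangle\,ds.$$
By the first estimate and (3.1), the integrand has modulus at most $\Lambda_0t^2\delta(t)+2\ell Ht^3$. Since $\ell\alpha\le\Lambda_0$ and $Ht/\alpha\le\delta(t)$, the second estimate follows. □

**Theorem 4.1** *Let $x\ne x^*$, let $V$ be as in Lemma 4.1, and put*
$$d=-V^{-1}G(x),\qquad t=\sqrt{2g(x)/\nu},\qquad w=\chi_0^2\,\delta(t).$$
*Then $g(x+d)\le w^2g(x)$. If $w\le1$, then also*
$$\frac{g(x)-g(x+d)}{-\langle G(x),d\rangle-\frac12\langle d,Vd\rangle}\ge1-6w.$$

**Proof.** Lemma 3.2 gives $\|e\|\le t$. The new error $e^+=e+d=V^{-1}(Ve-G(x))$ satisfies $\|e^+\|\le\chi_0t\delta(t)$. Hence
$$2g(x+d)\le\Lambda_0\chi_0^2t^2\delta(t)^2\le2w^2g(x).$$
Twice the denominator equals $\langle G(x),e-e^+\rangle$. By Lemmas 3.2 and 4.1, this is at most
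$$2g(x)+3\Lambda_0t^2\delta(t)+2\Lambda_0\chi_0t^2\delta(t)\le2g(x)(1+5w).$$
For $w\le1$, the ratio is therefore at least $(1-w^2)/(1+5w)\ge1-6w$. □

## 5. A trust region algorithm

At an iterate $x^k$, with a matrix $V_k$ of the form (1.3) and a radius $\Delta$, let $d$ solve
$$\text{minimize}\quad m_k(d)=\langle G(x^k),d\rangle+\tfrac12\langle d,V_kd\rangle\quad\text{subject to}\quad\|d\|\le\Delta,\tag{5.1}$$
and put
$$\rho=\frac{g(x^k)-g(x^k+d)}{-m_k(d)}.\tag{5.2}$$
The algorithm of [17] has constants $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. It accepts $d$ when $\rho>\eta_1$. It multiplies the radius by $\gamma_1$, $1$ or $\gamma_2$ according as $\rho\le\eta_1$, $\eta_1<\rho\le\eta_2$ or $\rho>\eta_2$. We first show that this radius rule can prevent superlinear convergence.

**Theorem 5.1** *Let*
$$S=\{x\in\Re^2\mid x_1+2x_2\le0,\ x_1-2x_2\le0\},\qquad F(x)=(251x_1,\ 1001x_2),$$
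*and take $\alpha=1$, $\beta=3001$, $\eta_1=1/3$, $\eta_2=3/4$, $\gamma_1=4/5$ and any $\gamma_2>1$. Then Assumption 1.1 and the CRCQ hold, and $x^*=0$. Started from $x^0=(5,1)$ and $\Delta_0=\sqrt{53/8}$, the algorithm of [17] generates*
$$x^{2j}=x^{2j+1}=(4/5)^j\,(5,(-1)^j),\qquad j=0,1,\dots.$$
*Thus Theorem 7.1 of [17] is false without its hypothesis on the trust region bound.*

**Proof.** We have $\nu=501-1001^2/3001>0$, and $S$ is polyhedral. Write $F(x)=Mx$. Since $S$ is a cone,
$$2g(x)=(\beta-\alpha)\|x\|^2+\alpha^{-1}\|\Pi((\alpha I-M)x)\|^2-\beta^{-1}\|\Pi((\beta I-M)x)\|^2.$$
Suppose that $x_1/8<|x_2|<2x_1$. Then $(\beta I-M)x$ lies in the interior of the polar cone. The point $(\alpha I-M)x$ lies outside $S$ and projects onto the relative interior of an extreme ray. Hence (1.3) is uniquely determined and equals the Hessian of $g$, and
$$Q(x):=g(x)/25000=0.06\|x\|^2+(x_1+2|x_2|)^2.$$
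At $x^0$ we have $Q(x^0)=50.56$. In the same units, the quadratic model is $\langle y,Wy\rangle$, where
$$y=x^0+d,\qquad W=0.06I+vv^T,\qquad v=(1,2).$$
For $\Delta<\|x^0\|$, the solution of (5.1) is characterized by $Wy=\lambda(x^0-y)$, $\lambda>0$ and $\|x^0-y\|=\Delta$.

For $\Delta=\frac45\Delta_0=\sqrt{4.24}$, these conditions hold with $y=(4,-0.8)$ and $\lambda=2.64$. Here $Q(y)=32.3584$ and the model value is $6.7584$. So $\rho=18.2016/43.8016\in(\eta_1,\eta_2]$.

For $\Delta=\Delta_0$, write $x^0=1.4v+1.8v^\perp$ with $v^\perp=(2,-1)$. The trial point is $y=x^0-av-bv^\perp$, where
$$a=\frac{7.084}{5.06+\lambda},\qquad b=\frac{0.108}{0.06+\lambda},\qquad a^2+b^2=1.325.$$
The decreasing function $a^2+b^2$ exceeds $1.33$ at $\lambda=1.1$ and is less than $1.29$ at $\lambda=1.2$. Hence $1.13<a<1.15$ and $0.08<b<0.095$. It follows that $3.66<y_1<3.71$ and $-1.22<y_2<-1.16$, so the formula for $Q$ applies. Moreover,
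$$y_1+2|y_2|=3+3a-4b>6,$$
and thus $Q(y)>36.78$. The predicted decrease is at least $43.8016$, its value for the smaller radius. Therefore $\rho<13.78/43.8<\eta_1$.

So the first trial is rejected and the second is accepted, with $x^2=\frac45(5,-1)$ and $\Delta_2=\frac45\Delta_0$. The problem is homogeneous and invariant under $x_2\mapsto-x_2$, so the pattern repeats. □

We therefore begin each iteration with the full Newton step.

**Algorithm 5.1.** Choose $x^0\in\Re^n$, $\eta_1,\gamma_1\in(0,1)$ and a generalized Jacobian $\mathcal J$. For $k=0,1,\dots$:

*Step 1.* Stop if $g(x^k)=0$. Otherwise choose any $P_\gamma\in\mathcal J(z_\gamma(x^k))$ for $\gamma=\alpha,\beta$, form $V_k$ by (1.3), and set $\Delta=\|V_k^{-1}G(x^k)\|$.

*Step 2.* Solve (5.1) and compute $\rho$ by (5.2).

*Step 3.* If $\rho>\eta_1$, set $x^{k+1}=x^k+d$. Otherwise replace $\Delta$ by $\gamma_1\Delta$ and return to Step 2.

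## 6. Global convergence of the trust region algorithm

Let $e_0=\|x^0-x^*\|>0$, and define
$$\Lambda=\Lambda_0+6\ell H\chi_0^{3/2}e_0,\qquad\chi=\Lambda/\nu,\qquad c_0=\gamma_1\eta_1(1-\eta_1).$$
If $F$ is affine, we take $H=0$, and then $\chi=\chi_0$ does not depend on $x^0$.

**Theorem 6.1** *Let Assumption 1.1 hold. Each iteration of Algorithm 5.1 executes Step 2 at most $2+\log(\chi/(1-\eta_1))/\log(1/\gamma_1)$ times, and*
$$g(x^{k+1})\le(1-c_0/\chi)\,g(x^k).$$

**Proof.** Assume inductively that $g(x^k)\le g(x^0)$, and write $G_k=G(x^k)$. By Lemma 3.2, $\|x^k-x^*\|\le\chi_0^{1/2}e_0$, and $G_k\ne0$ unless the algorithm stops. The first radius lies in $[\|G_k\|/\Lambda,\|G_k\|/\nu]$, so every trial step has length at most $2\chi_0\|x^k-x^*\|$.

All trial points therefore lie in the ball of radius $3\chi_0^{3/2}e_0$ about $x^*$. By Lemma 3.1 and (3.1), $G$ is $\Lambda$-Lipschitz on this ball. Thus the predicted decrease exceeds the actual decrease by at most $\Lambda\Delta^2/2$.

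Comparison with the Cauchy point [12, Lemma 4.3] gives
$$-m_k(d)\ge\tfrac12\|G_k\|\min\{\Delta,\|G_k\|/\Lambda\}.$$
So a trial is accepted whenever $\Delta<(1-\eta_1)\|G_k\|/\Lambda$. This bounds the number of trials, and it shows that the accepted radius is at least $\gamma_1(1-\eta_1)\|G_k\|/\Lambda$. By Lemma 3.2,
$$g(x^k)-g(x^{k+1})\ge\frac{c_0\|G_k\|^2}{2\Lambda}\ge\frac{c_0}\chi\,g(x^k).\qquad\square$$

## 7. Uniform superlinear convergence of the trust region algorithm

Recall that $k(\varepsilon)$ is the first $k$ with $g(x^k)\le\varepsilon^2g(x^0)$. By Lemma 3.2, $\|x^k-x^*\|\le\chi_0^{1/2}\varepsilon e_0$ from that iteration on.

**Theorem 7.1** *Let Assumption 1.1 hold, and let $\mathcal J$ be of type $(N,N',\theta,K,K_0)$ on $\{z_\alpha(x^*),z_\beta(x^*)\}$. There is a constant $c$, depending only on $\eta_1$ and $\gamma_1$, such that, with*
$$\Gamma=c\,\theta^{-1}(N+1)\,\chi\log\big(2\chi(K+K_0e_0)\big),$$
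*Algorithm 5.1 has the following properties for all $0<\varepsilon\le1/3$.*

*(i) $k(\varepsilon)\le\Gamma+c\,\theta^{-1}(N+1)\log\big(\theta^{-1}\log(1/\varepsilon)\big)$.*

*(ii) If $\theta=1$, then $k(\varepsilon)\le\Gamma+(2N'+1)\log_2\log(1/\varepsilon)$.*

*(iii) If $\theta=1$ and $N'=K_0=H=0$, the algorithm stops at $x^*$ after at most $\Gamma$ iterations.*

*(iv) If the algorithm does not stop, it eventually takes only full Newton steps, and $x^k\to x^*$ with Q-order at least $1+\theta$.*

**Proof.** Put $t_k=\sqrt{2g(x^k)/\nu}$ and $K_1=(2K_0\ell^2+H/\alpha)t_0$. Start from the gauge $\omega$ in (4.1), and add $t_0$ to both $\Sigma$ and $\Sigma'$ if $K_1>0$. Call the resulting gauge $\bar\omega$ and its sets $\bar\Sigma$ and $\bar\Sigma'$. Then $|\bar\Sigma|\le2N+1$ and $|\bar\Sigma'|\le2N'+1$. For $t\le t_0$ we have
$$\delta(t)\le(2K\ell+K_1)\,\bar\omega(t)^\theta.$$
Let $\bar K=7\chi^2(2K\ell+K_1)/(1-\eta_1)$. Theorem 4.1 shows that
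$$\bar K\bar\omega(t_k)^\theta\le1\quad\Longrightarrow\quad\text{the Newton step is accepted and }\ t_{k+1}\le\bar K\bar\omega(t_k)^\theta\,t_k.\tag{7.1}$$

Since $\nu\le2L$, we have $\ell\le2\chi$. Also $t_0\le\chi_0^{1/2}e_0$ and $\Lambda\ge6\ell Ht_0$, and the latter gives $Ht_0/\alpha\le\chi$. Hence
$$1\le\bar K\le56\chi^5(K+K_0e_0)/(1-\eta_1).\tag{7.2}$$

For small $t$ we have $\bar\omega(t)=O(t)$. Thus (iv) follows from (7.1), Theorem 6.1 and Lemma 3.2.

We now count the indices $k$ with $k+1<k(\varepsilon)$. Put
$$u_k=-\log t_k,\qquad U=\log(1/\varepsilon),\qquad R=\theta^{-1}\log\bar K.$$
For these indices, Theorem 6.1 and the definition of $k(\varepsilon)$ give
$$\frac{c_0}{2\chi}\le u_{k+1}-u_k<U.\tag{7.3}$$

Write $\bar\omega(t_k)=e^{-d_k}$. By (7.1), $d_k$ is finite, since otherwise $t_{k+1}=0$. By the definition of a gauge, either $d_k=a-u_k$ with $e^{-a}\in\bar\Sigma$, or $d_k=u_k-b$ with $e^{-b}\in\bar\Sigma'$. In this notation, (7.1) gives
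$$u_{k+1}-u_k\ge\theta(d_k-R)\qquad\text{whenever }d_k\ge R.\tag{7.4}$$
There are three cases.

*Case 1: $d_k\le R+1$.* Then $u_k$ lies in one of at most $4N+2$ fixed intervals of length $R+1$. By (7.3), the number of such indices is at most
$$(4N+2)\big(1+2\chi(R+1)/c_0\big).$$

*Case 2: $d_k=a-u_k>R+1$.* Fix $a$ and put $v_k=a-u_k-R$. By (7.3) and (7.4), $1<v_k<U/\theta$, and every later index $k'$ satisfies $v_{k'}\le(1-\theta)v_k$. So each $a$ accounts for at most $1+\theta^{-1}\log(U/\theta)$ indices. If $\theta=1$, it accounts for at most one.

*Case 3: $d_k=u_k-b>R+1$.* Fix $b$ and put $v_k=u_k-b-R$. Again $1<v_k<U/\theta$, and now every later index satisfies $v_{k'}\ge(1+\theta)v_k$. So each $b$ accounts for at most $1+\log(U/\theta)/\log(1+\theta)$ indices.

Adding the three counts and using (7.2) proves (i) and (ii). Under the hypotheses of (iii), $\bar\Sigma'$ is empty, so Case 3 does not occur. Then $k(\varepsilon)\le\Gamma$ for every $\varepsilon$, which forces $g(x^k)=0$ for some $k\le\Gamma$. □

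**Corollary 7.1** *Let Assumption 1.1 hold, and in each case let $\mathcal J$ be the generalized Jacobian of the proposition cited.*

*(a) Let $S$ be as in Proposition 2.1. Given bounded sets of vectors $q$ and of starting points, there is $C$ such that $k(\varepsilon)\le C+\log_2\log(1/\varepsilon)$ for all the corresponding problems with mapping $F+q$.*

*(b) For the sets of Proposition 2.4, $k(\varepsilon)\le C(1+\log\log(1/\varepsilon))$. The constant $C$ depends only on the family of sets, on $\eta_1$ and $\gamma_1$, and on an upper bound for $\chi$.*

*In (c) and (d), let $F$ be affine, $\kappa=L/\mu$, $\alpha=\mu/2$ and $\beta=2L^2/\mu$. The implied constants depend only on $\eta_1$ and $\gamma_1$.*

*(c) For a polyhedron with $m\ge1$ constraints, the algorithm stops at $x^*$ after $O(2^m\kappa^2\log2\kappa)$ iterations. Under the hypothesis of Proposition 2.2(ii), it stops after $O(m\kappa^2\log(2\kappa/\sigma))$ iterations. For a box with nonempty interior, it stops after $O(n\kappa^2\log2\kappa)$ iterations.*

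*(d) For the cone of Proposition 2.3, $k(\varepsilon)=O(p\kappa^2\log(2p\kappa)+p\log\log(1/\varepsilon))$.*

**Proof.** The solution for $F+q$ is $\mu^{-1}$-Lipschitz in $q$. So, for bounded $q$ and $x^0$, the numbers $e_0$ and $\chi$ and the points $z_\gamma(x^*)$ remain bounded. In (c) and (d) we have $\nu=\mu$ and $\chi\le6\kappa^2$. Now combine Theorem 7.1 with Propositions 2.1–2.4. □

The linear dependence on $n$ for boxes cannot be improved for this algorithm.

**Proposition 7.1** *For every $n$ there is an affine problem on $S=\Re^n_+$ with $\mu=2$ and $L=6$ on which Algorithm 5.1, with $\alpha=1$, $\beta=36$, $\mathcal J=\partial_C\Pi$ and $x^0=0$, needs at least $n/2$ iterations.*

**Proof.** Let $F(x)=Mx+q$, where $M$ is tridiagonal with diagonal entries $4$ and off-diagonal entries $-1$. Let $q=(-1,\tau,\dots,\tau)$. All entries of $M^{-1}$ are positive. So, for small $\tau>0$, the vector $-M^{-1}q$ is positive and equals $x^*$.

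Suppose that $x^k$ is supported on the first $j$ coordinates. For $i\ge j+2$, the $i$-th coordinate of $z_\gamma(x^k)$ is $-\tau/\gamma<0$. Hence the $i$-th coordinate of $y_\gamma(x^k)$ and the $i$-th row and column of $P_\gamma$ vanish. By (1.2) and (1.3), both $G(x^k)$ and $V_k-(\beta-\alpha)I$ are supported on the first $j+2$ coordinates.

Every trial step has the form $-(V_k+\lambda I)^{-1}G(x^k)$ with $\lambda\ge0$, so it is also supported there. By induction, $x^k$ is supported on the first $2k$ coordinates. Thus $x^k\ne x^*$ when $2k<n$. □

Our last result replaces Assumption 1.1 by the local hypotheses of the quadratic convergence statement in [17, Theorem 4.1].

**Corollary 7.2** *Let $S$ be given by (1.4), and let $\bar x$ be a solution at which the CRCQ holds. Suppose that $\nabla F$ and the $\nabla^2h_i$ are Lipschitz near $\bar x$, and that all matrices (1.3) at $\bar x$ with $P_\gamma\in\partial_C\Pi(z_\gamma(\bar x))$ are positive definite. Then there are a neighborhood $\mathcal U$ of $\bar x$ and constants $q_0,C>0$ with the following property. If $\|q\|\le q_0$ and the problem with mapping $F+q$ has a solution $x^*\in\mathcal U$, then Algorithm 5.1 with $\mathcal J=\partial_C\Pi$ converges to $x^*$ from every $x^0\in\mathcal U$, and*
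$$k(\varepsilon)\le C+\log_2\log(1/\varepsilon).$$

**Proof.** Let $L>0$ and $H$ be local bounds for the norm and the Lipschitz constant of $\nabla F$. By (2.2) and continuity, there are a ball $\mathcal B$ about $\bar x$ and constants $q_0>0$ and $0<\nu\le L$ such that, for $x\in\mathcal B$ and $\|q\|\le q_0$,
$$V\succeq2\nu I,\qquad H\|y_\beta(x)-y_\alpha(x)\|\le\nu.$$
Here $V$ is any matrix (1.3) for $F+q$ with $P_\gamma\in\operatorname{conv}\partial_C\Pi(z_\gamma(x))$.

Lemma 3.1(ii) does not use monotonicity. It shows that the D-gap function of $F+q$ is strongly convex on $\mathcal B$ with modulus $\nu$. This gives the inequalities $\nu\|e\|^2\le2g$ and $2\nu g\le\|G\|^2$ of Lemma 3.2 on $\mathcal B$. The upper bounds in Lemmas 3.1 and 3.2 use only $L$. After shrinking $\mathcal B$ and $q_0$, the proof of Proposition 2.1 gives (2.3), with fixed constants, for all the points $z_\gamma(x)$ and $z_\gamma(x^*)$ that occur.

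Choose $\mathcal U$ so small that the ball of radius $3\chi_0^{3/2}e_0$ about $x^*$ always lies in $\mathcal B$. The proofs of Theorems 4.1, 6.1 and 7.1 take place in that ball and use only the facts just listed. Theorem 7.1(ii), with $N'=0$, gives the bound. □

**Remark 7.1.** The new radius rule also keeps the asymptotic conclusion of [17] for data without Lipschitz derivatives. Allow any positive initial radius in Step 1 when $V_k$ is not positive definite. Suppose that the hypotheses of [17, Theorem 7.1] hold, except the one on the trust region bound. Then the first trial is eventually the Newton step, and the proof given there shows that it is accepted.

**Remark 7.2.** Our bounds count iterations, not arithmetic operations. Each iteration needs one Jacobian of $F$, two generalized Jacobians of $\Pi$, and $O(\log2\chi)$ projections and subproblems (5.1). The constants in Corollary 7.1(a), (b) and Corollary 7.2 are not explicit. We do not claim that the dependence on $\kappa$, or the factor $2^m$ for general polyhedra, is optimal.

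## References

[1] A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos and C. Sirotenko, LeAP-SSN: A semismooth Newton method with global convergence rates, arXiv:2508.16468, 2025.

[2] A. Alphonse, P. Dvurechensky and C. Sirotenko, Skip the Hessian, keep the rates: Globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069, 2026.

[3] J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, *Mathematical Programming*, 117 (2009), 5–19.

[4] V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee, Stochastic subgradient method converges on tame functions, *Foundations of Computational Mathematics*, 20 (2020), 119–154.

[7] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Mathematical Journal*, 84 (1996), 497–540.

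[8] A. Fischer and C. Kanzow, On finite termination of an iterative method for linear complementarity problems, *Mathematical Programming*, 74 (1996), 279–292.

[9] T.D. Hansen, P.B. Miltersen and U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, *Journal of the ACM*, 60 (2013), Article 1.

[10] H. Jiang, M. Fukushima, L. Qi and D. Sun, A trust region method for solving generalized complementarity problems, *SIAM Journal on Optimization*, 8 (1998), 140–157.

[11] C.-p. Lee and S.J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470, 2026.

[12] J. Nocedal and S.J. Wright, *Numerical Optimization*, second edition, Springer, New York, 2006.

[13] J.S. Pang and D. Ralph, Piecewise smoothness, local invertibility, and parametric analysis of normal maps, *Mathematics of Operations Research*, 21 (1996), 401–426.

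[14] J.S. Pang, D. Sun and J. Sun, Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems, *Mathematics of Operations Research*, 28 (2003), 39–63.

[15] J.M. Peng, Equivalence of variational inequality problems to unconstrained minimization, *Mathematical Programming*, 78 (1997), 347–355.

[16] J.M. Peng and M. Fukushima, A hybrid Newton method for solving the variational inequality problem via the D-gap function, *Mathematical Programming*, 86 (1999), 367–386.

[17] D. Sun, M. Fukushima and L. Qi, A computable generalized Hessian of the D-gap function and Newton-type methods for variational inequality problems, in *Complementarity and Variational Problems: State of the Art*, M.C. Ferris and J.S. Pang eds., SIAM, Philadelphia, 1997, 452–473.

[18] D. Sun and J. Sun, Semismooth matrix-valued functions, *Mathematics of Operations Research*, 27 (2002), 150–169.

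[19] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming*, 74 (1996), 79–120.

[20] N. Yamashita, K. Taji and M. Fukushima, Unconstrained optimization reformulations of variational inequality problems, *Journal of Optimization Theory and Applications*, 92 (1997), 439–456.

[21] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Mathematics of Operations Research*, 36 (2011), 593–603.
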